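\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\boldsymbol}
\newcommand{\OB}{\mathcal{OB}}
\newcommand{\NC}{$\mathcal{NC}$}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{Neural Collapse with Normalized Features:\\
A Short Proof of the Benign Landscape at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep classifiers often end their training in a state of ``neural collapse'', in which the features of each class coincide with its classifier and the classifiers form a regular simplex. For free features and classifiers on the unit sphere, the main theorem of Yaras, Wang, Zhu, Balzano, and Qu states that every other critical point of the cross-entropy loss is a strict saddle, provided that the dimension exceeds the number of classes and the temperature parameter is below a threshold. In this work we give a short, self-contained proof. It uses one formula for the second derivative along great circles, twice. The first use shows that, at a critical point without negative curvature, the features lie in the span of the classifiers. The second sums the formula over the rows of an arbitrary competitor, and convexity then gives global optimality. The argument needs no bound on the temperature, which confirms a conjecture of those authors.
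\end{abstract}

\section{Introduction}\label{sec:intro}

Papyan, Han, and Donoho \cite{papyan} observed that the last layer of a deep classifier settles into a rigid shape late in training. This phenomenon, called \emph{Neural Collapse} (\NC), includes three properties:
\begin{itemize}[leftmargin=*]
\item \textbf{(NC1) Variability collapse:} samples with the same label have the same feature.
\item \textbf{(NC2) Simplex ETF:} the class means are the vertices of a centered regular simplex, also called a simplex equiangular tight frame.
\item \textbf{(NC3) Self-duality:} each classifier is aligned with the mean of its class.
\end{itemize}
Yaras et al.\ \cite{yaras} studied \NC\ for the cross-entropy (CE) loss with $K$ balanced classes, treating features and classifiers as free unit vectors in $\R^d$. Their main result \cite[Theorem~3.2]{yaras} says that all local minimizers are \NC\ solutions and that all other critical points have negative curvature, whenever $d>K$ and the temperature parameter satisfies
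\begin{equation}\label{eq:tau}
\tau<2(d-2)\bigl(1+(K \bmod 2)/K\bigr)^{-1}.
\end{equation}

\paragraph{Motivations \& contributions.}
Besides the description of the global minimizers, the proof in \cite{yaras} uses five lemmas, two imported results on a penalized problem, and two constructions of negative curvature. Which construction applies depends on whether the Lagrange multiplier of some feature vanishes. We keep this dichotomy and settle each side in a few lines from a single formula.
\begin{itemize}[leftmargin=*]
\item \emph{If a multiplier vanishes, move only two vectors.} The construction in \cite{yaras} classifies these critical points, moves all vectors with alternating signs, and weighs the terms of the Hessian against each other through a singular value estimate. This is where \eqref{eq:tau} comes from. We rotate one classifier and one feature. The curvature is then a nonconstant \emph{affine} function of the speed of the feature, so it takes negative values, and nothing has to be estimated.
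\item \emph{If none vanishes, use the rows of a competitor.} Here \cite{yaras} derives a spectral-norm criterion for optimality from the penalized problem and moves along leading singular vectors. We take the rows of any feasible point as directions. Their curvatures add up to at most twice the change in loss, so a better point yields a negative curvature.
\end{itemize}
The resulting proof works for every $\tau>0$. It uses only elementary calculus, linear algebra, and convexity.

\paragraph{Prior arts and related works on \NC.}
Treating features as free variables is the \emph{unconstrained feature model} (UFM) of \cite{mixon,fang}. Its global minimizers under norm constraints were determined in \cite{lu,graf,fang}; see \cite{koromilas,li} for recent results on normalized losses. Our proof of that description follows the Jensen argument of \cite{lu,graf}, and we include it for completeness. For the penalized UFM, Zhu et al.\ \cite{zhu} proved the strict saddle property for $d>K$ with rank-one directions orthogonal to the classifiers, which both \cite{yaras} and we also use. Gu and Shen \cite{gu} extended that result to $d=K$.

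The second step of our proof is an instance of a known principle: a rank-deficient second-order critical point of a factorized convex problem is globally optimal. It goes back to Burer and Monteiro \cite{bm} and Journ\'ee et al.\ \cite[Theorem~6]{journee}; see also \cite[Corollary~8]{bvb}. We prove the instance we need directly. Our sum over rows amounts to pairing their dual certificate with the Gram matrix of the competitor, but requires neither the semidefinite program nor its optimality conditions. The principle does not supply the rank deficiency itself. Behnia and Thrampoulidis \cite{behnia}, who applied it to the supervised contrastive loss with ball constraints, obtained rank deficiency by first proving within-class collapse under a restriction on the temperature. We obtain it from the two-vector argument above, which we have not seen in earlier work on this problem.

\paragraph{Notation.}
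A matrix $\mb A$ has columns $\mb a_i$ and entries $A_{ki}$, and $\langle\mb A,\mb B\rangle=\sum_{k,i}A_{ki}B_{ki}$. We write $[n]=\{1,\dots,n\}$, $\mb e_i$ for a standard basis vector, and $\mb 1_K$ for the all-ones vector. The \emph{oblique manifold} $\OB(d,K)$ is the set of $d\times K$ matrices with unit columns.

\section{Nonconvex Formulation with Spherical Constraints}\label{sec:formulation}

\subsection{Riemannian Optimization over the Product of Spheres}

There are $K\ge2$ classes and $N$ samples, with labels $y_1,\dots,y_N\in[K]$. The classes are \emph{balanced} if each contains $n=N/K\ge1$ samples. For a temperature parameter $\tau>0$, define
\begin{equation*}
g(\mb M):=\frac1N\sum_{i=1}^N\Bigl(\log\sum_{k=1}^K e^{\tau M_{ki}}-\tau M_{y_i i}\Bigr),\qquad \mb M\in\R^{K\times N}.
\end{equation*}
The problem of \cite{yaras}, with classifiers $\mb w_k$ and features $\mb h_i$, is
\begin{equation}\label{eq:P}
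\min_{\mb W,\mb H}\ f(\mb W,\mb H):=g(\mb W^\top\mb H)\quad\text{s.t.}\quad \mb W\in\OB(d,K),\ \ \mb H\in\OB(d,N).
\end{equation}

\subsection{Riemannian Derivatives}

At a feasible point we write $\mb M:=\mb W^\top\mb H$ and $\mb G:=\nabla g(\mb M)$. The landscape analysis uses two properties of the smooth function $g$. It is convex, because log-sum-exp is convex. Also, no entry of its gradient vanishes:
\begin{equation}\label{eq:G}
G_{ki}=\frac{\tau}{N}\bigl(p_{ki}-\delta_{k,y_i}\bigr)\neq0,\qquad\text{since}\quad p_{ki}:=\frac{e^{\tau M_{ki}}}{\sum_{\ell}e^{\tau M_{\ell i}}}\in(0,1).
\end{equation}
At a Riemannian critical point, the Euclidean gradient $\nabla_{\mb h_i}f=\mb W\mb g_i$ is normal to the sphere at $\mb h_i$. That is,
\begin{equation}\label{eq:first}
\mb W\mb g_i=\beta_i\mb h_i,\qquad \beta_i:=\mb h_i^\top\mb W\mb g_i=\sum_{k=1}^K G_{ki}M_{ki},\qquad\forall\ i\in[N].
\end{equation}
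For a tangent vector $\mb\Delta$, the Riemannian Hessian form $\Hess f(\mb W,\mb H)[\mb\Delta,\mb\Delta]$ is the second derivative of $f$ along the geodesic with initial velocity $\mb\Delta$ \cite{boumal}. On this geodesic each column moves along a great circle at constant speed. We call a critical point \emph{second-order critical} if the form is nonnegative for all tangent $\mb\Delta$. Every local minimizer is second-order critical.

\section{Main Theoretical Analysis}\label{sec:results}

We first recall the form of the global minimizers and then state the landscape theorem.

\subsection{Global Optimality Condition}

\begin{theorem}[Global Optimality Condition]\label{thm:optim}
Let $d\ge K$ and $\tau>0$, and let the classes be balanced. The minimum value of Problem \eqref{eq:P} is $\log\bigl(1+(K-1)e^{-K\tau/(K-1)}\bigr)$. It is attained exactly when
\begin{equation}\label{eq:NC}
\mb h_i=\mb w_{y_i},\ \ \forall\ i\in[N],\qquad\text{and}\qquad \mb W^\top\mb W=\frac{1}{K-1}\bigl(K\mb I_K-\mb 1_K\mb 1_K^\top\bigr).
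\end{equation}
\end{theorem}

This is \cite[Theorem~3.1]{yaras}. The first condition in \eqref{eq:NC} is (NC1) together with (NC3), and the second is then (NC2). We prove it in Appendix~\ref{app:optim}.

\subsection{Global Landscape Analysis}

\begin{theorem}[Global Landscape Analysis]\label{thm:landscape}
Let $d>K$, let $\tau>0$ be arbitrary, and let the classes be balanced.
\begin{itemize}[leftmargin=*]
\item At every Riemannian critical point of Problem \eqref{eq:P} that is not a global minimizer, there is a tangent direction $\mb\Delta$ with
\[
\Hess f(\mb W,\mb H)[\mb\Delta,\mb\Delta]<0.
\]
In particular, this holds at every critical point that is not a local minimizer.
\item Every local minimizer of Problem \eqref{eq:P} is a global minimizer and satisfies \eqref{eq:NC}.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:landscape}. It shows that no $\beta_i$ vanishes at a second-order critical point. By \eqref{eq:first}, the features then lie in the span of the classifiers, which leaves a free dimension in which to test any competitor. We add some comments on the statement.
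\begin{itemize}[leftmargin=*]
\item \emph{Relation to the original theorem.} Theorem~\ref{thm:landscape} is \cite[Theorem~3.2]{yaras} without hypothesis \eqref{eq:tau}. The statement there also calls the Hessian at a saddle ``non-degenerate'', and restates its conclusion as $\lambda_{\min}(\Hess f)<0$, which is what we prove. The word cannot mean invertible. For skew-symmetric $\mb\Omega$, the curve $(e^{t\mb\Omega}\mb W,e^{t\mb\Omega}\mb H)$ through a critical point consists of critical points, so $(\mb\Omega\mb W,\mb\Omega\mb H)$ always lies in the kernel of the Hessian.
\item \emph{Class sizes and other losses.} Balance is needed only for the form \eqref{eq:NC}. The other conclusions hold, with the same proof, for arbitrary labels and for any convex $C^2$ function $g$ whose gradient has no zero column at feasible points.
\item \emph{The feature dimension.} A short supplement extends the theorem to $d=K\ge3$, whereas it fails for $d=K=2$; see Appendix~\ref{app:dK}.
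\end{itemize}

\section{Conclusion \& Discussion}\label{sec:conclusion}

For $d>K$, the benign landscape of the normalized UFM follows from two properties of the CE loss: it is convex in the logits, and the gradient of each sample's loss is never zero. The temperature and the simplex geometry play no part in excluding spurious minimizers.

\paragraph{Large number of classes.}
Our argument needs a direction orthogonal to all classifiers. Such a direction may not exist when $d<K$, and we make no claim about that regime.

{\small
\begin{thebibliography}{99}
\bibitem{behnia} T.~Behnia and C.~Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
\bibitem{boumal} N.~Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.
\bibitem{bvb} N.~Boumal, V.~Voroninski, and A.~S. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. In \emph{NIPS}, 2016. arXiv:1606.04970.
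\bibitem{bm} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95(2):329--357, 2003.
\bibitem{fang} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{Proc. Natl. Acad. Sci.}, 118(43), 2021.
\bibitem{graf} F.~Graf, C.~Hofer, M.~Niethammer, and R.~Kwitt. Dissecting supervised contrastive learning. In \emph{ICML}, 2021.
\bibitem{gu} S.~Gu and Y.~Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702, 2024.
\bibitem{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization for semidefinite convex problems. arXiv:0807.4423, 2008.
\bibitem{koromilas} P.~Koromilas, T.~Giannakopoulos, M.~A. Nicolaou, and Y.~Panagakis. Neural collapse by design: Learning class prototypes on the hypersphere. arXiv:2605.20302, 2026.
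\bibitem{li} Q.~Li, H.~Xiao, L.~Shen, W.~Fan, X.~Jia, and Y.~Huang. Comparing classification and feature learning by analyzing their loss functions in normalized spaces with different scale factors. arXiv:2611.07741, 2026.
\bibitem{lu} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.}, 59:224--241, 2022.
\bibitem{mixon} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci.}, 117(40):24652--24663, 2020.
\bibitem{yaras} C.~Yaras, P.~Wang, Z.~Zhu, L.~Balzano, and Q.~Qu. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. In \emph{NeurIPS}, 2022. Numbering follows arXiv:2209.09211.
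\bibitem{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021. arXiv:2105.02375.
\end{thebibliography}}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Organization of the appendices.}
Appendix~\ref{app:prelim} derives the curvature formula. Appendices~\ref{app:optim} and~\ref{app:landscape} prove Theorems~\ref{thm:optim} and~\ref{thm:landscape}. Appendix~\ref{app:dK} treats $d=K$ and is not needed for either theorem.

\section{Preliminaries}\label{app:prelim}

\begin{lemma}\label{lem:hess}
Let $(\mb W,\mb H)$ be feasible and let $\mb a$ be a unit vector with $\mb W^\top\mb a=\mb 0$. Let $\mb u\in\R^K$ and $\mb v\in\R^N$, with $v_i=0$ whenever $\mb a^\top\mb h_i\ne0$. Then $\mb\Delta=(\mb a\mb u^\top,\mb a\mb v^\top)$ is tangent, and $\Hess f(\mb W,\mb H)[\mb\Delta,\mb\Delta]$ equals
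\begin{equation}\label{eq:Q}
Q_{\mb a}(\mb u,\mb v):=\nabla^2g(\mb M)\bigl[\mb u\mb a^\top\mb H,\mb u\mb a^\top\mb H\bigr]+\sum_{k,i}G_{ki}\bigl(2u_kv_i-(u_k^2+v_i^2)M_{ki}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Every column that moves is orthogonal to $\mb a$. Hence $\mb\Delta$ is tangent, and its geodesic is
\[
\mb w_k(t)=\cos(u_kt)\,\mb w_k+\sin(u_kt)\,\mb a,\qquad \mb h_i(t)=\cos(v_it)\,\mb h_i+\sin(v_it)\,\mb a.
\]
Along it,
\[
\mb w_k(t)^\top\mb h_i(t)=M_{ki}+t\,u_k\,\mb a^\top\mb h_i+\frac{t^2}{2}\bigl(2u_kv_i-(u_k^2+v_i^2)M_{ki}\bigr)+O(t^3),
\]
and the chain rule gives \eqref{eq:Q}.
\end{proof}

\section{Proof of Theorem~\ref{thm:optim}}\label{app:optim}

\begin{proof}
Put $\bar{\mb w}=\frac1K\sum_k\mb w_k$, $s_i=(\mb w_{y_i}-\bar{\mb w})^\top\mb h_i$, and $\bar s=\frac1N\sum_is_i$. Balance gives $\frac1N\sum_i\|\mb w_{y_i}-\bar{\mb w}\|_2^2=1-\|\bar{\mb w}\|_2^2$, so expanding the squares yields
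\begin{equation}\label{eq:sos}
2(1-\bar s)=\|\bar{\mb w}\|_2^2+\frac1N\sum_{i=1}^N\bigl\|\mb h_i-(\mb w_{y_i}-\bar{\mb w})\bigr\|_2^2\ \ge\ 0.
\end{equation}
The function $\varphi(s)=\log\bigl(1+(K-1)e^{-K\tau s/(K-1)}\bigr)$ is convex and strictly decreasing. The $K-1$ numbers $(\mb w_k-\mb w_{y_i})^\top\mb h_i$ with $k\ne y_i$ have mean $-Ks_i/(K-1)$. Jensen's inequality for $\exp$, then for $\varphi$, and finally \eqref{eq:sos} give
\begin{equation}\label{eq:chain}
f(\mb W,\mb H)=\frac1N\sum_{i=1}^N\log\Bigl(1+\sum_{k\ne y_i}e^{\tau(\mb w_k-\mb w_{y_i})^\top\mb h_i}\Bigr)\ \ge\ \frac1N\sum_{i=1}^N\varphi(s_i)\ \ge\ \varphi(\bar s)\ \ge\ \varphi(1).
\end{equation}
A point satisfying \eqref{eq:NC} has $f=\varphi(1)$. Such points exist: take $\mb w_k=\sqrt{K/(K-1)}\,(\mb e_k-\mb 1_K/K)$ in $\R^K\subseteq\R^d$ and $\mb h_i=\mb w_{y_i}$.

Conversely, suppose $f=\varphi(1)$. Then $\bar s=1$, so $\bar{\mb w}=\mb 0$ and $\mb h_i=\mb w_{y_i}$ by \eqref{eq:sos}. Equality in the first inequality of \eqref{eq:chain} shows that, for each $\ell$, the $K-1$ numbers $\mb w_k^\top\mb w_\ell$ with $k\ne\ell$ are equal. Their sum is $-1$ because $\bar{\mb w}=\mb 0$. This gives \eqref{eq:NC}.
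\end{proof}

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:landscape}

\begin{prop}\label{prop:main}
If $d>K$, every second-order critical point $(\mb W,\mb H)$ of Problem \eqref{eq:P} is a global minimizer.
\end{prop}

\begin{proof}
By assumption, $Q_{\mb a}(\mb u,\mb v)\ge0$ whenever Lemma~\ref{lem:hess} applies.

\medskip\noindent\textbf{Step 1: No $\beta_i$ vanishes.}
Suppose $\beta_i=0$. By \eqref{eq:G}, we can pick $k$ with $G_{ki}\ne0$. Since $\mb W\mb g_i=\mb 0$ by \eqref{eq:first}, we have $\rank\mb W\le K-1\le d-2$. Hence some unit vector $\mb a$ is orthogonal to all columns of $\mb W$ and to $\mb h_i$. For every $s\in\R$, Lemma~\ref{lem:hess} gives
\[
0\le Q_{\mb a}(\mb e_k,s\mb e_i)=Q_{\mb a}(\mb e_k,\mb 0)+2sG_{ki}-s^2\beta_i=Q_{\mb a}(\mb e_k,\mb 0)+2sG_{ki}.
\]
This is impossible, because $G_{ki}\ne0$.

\medskip\noindent\textbf{Step 2: No feasible point is better.}
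Since $d>K$, there is a unit vector $\mb a$ with $\mb W^\top\mb a=\mb 0$. By \eqref{eq:first} and Step~1, also $\mb a^\top\mb H=\mb 0$. So Lemma~\ref{lem:hess} applies to all $\mb u,\mb v$, and the first term of \eqref{eq:Q} is zero.

Let $(\mb W',\mb H')$ be feasible, let $\mb M'=\mb W'^\top\mb H'$, and let $\mb u^r\in\R^K$ and $\mb v^r\in\R^N$ be the $r$-th rows of $\mb W'$ and $\mb H'$. Then $\sum_ru^r_kv^r_i=M'_{ki}$ and $\sum_r(u_k^r)^2=\sum_r(v_i^r)^2=1$. Summing \eqref{eq:Q} over $r$ and using the convexity of $g$, we obtain
\[
0\le\sum_{r=1}^dQ_{\mb a}(\mb u^r,\mb v^r)=2\langle\mb G,\mb M'-\mb M\rangle\le2\bigl(f(\mb W',\mb H')-f(\mb W,\mb H)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
The first assertion is the contrapositive of Proposition~\ref{prop:main}. A local minimizer is second-order critical, so it is global by Proposition~\ref{prop:main} and satisfies \eqref{eq:NC} by Theorem~\ref{thm:optim}.
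\end{proof}

\section{The Boundary Case \texorpdfstring{$d=K$}{d=K}}\label{app:dK}

As in the penalized setting of \cite{gu}, the additional fact used here is $\mb 1_K^\top\mb G=\mb 0$, which follows from \eqref{eq:G}.

\begin{prop}
The conclusions of Proposition~\ref{prop:main} and Theorem~\ref{thm:landscape} hold for $d=K\ge3$. For $d=K=2$ and balanced classes, there is a second-order critical point that is not a global minimizer.
\end{prop}

\begin{proof}
Let $d=K\ge3$ and let $(\mb W,\mb H)$ be second-order critical. The hypothesis $d>K$ served only to find $\mb a$ in each step, so it suffices to find these vectors again.

In Step~1, $\mb W\mb g_i=\mb 0$ gives $0=\mb w_{y_i}^\top\mb W\mb g_i=\frac\tau N\sum_kp_{ki}(\mb w_{y_i}^\top\mb w_k-1)$. Thus all classifiers coincide, as was observed in \cite[Lemma~C.4]{yaras}, and $\mb a$ exists because $d\ge3$. So again no $\beta_i$ vanishes.

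Step~2 needs $\mb W$ to be singular. If it is not, choose $\mb b$ with $\mb W^\top\mb b=\mb 1_K$. Then $\beta_i\mb b^\top\mb h_i=\mb 1_K^\top\mb g_i=0$, so $\mb b^\top\mb H=\mb 0$. Criticality in $\mb W$ means that $\mb H\mb G^\top=\mb W\diag(\mb\alpha)$ for some $\mb\alpha\in\R^K$, and multiplying by $\mb b^\top$ gives $\mb\alpha=\mb 0$. Hence $\sum_i\beta_i=\trace(\mb W^\top\mb H\mb G^\top)=0$, and some $\beta_i$ is positive. Rotate this $\mb h_i$ alone toward $\mb b$ at unit speed. The $i$-th column of $\mb M$ becomes $\cos(t)\,\mb m_i$ plus a multiple of $\mb 1_K$, and the latter does not affect $g$. The second derivative of $f$ at $t=0$ is therefore $-\mb g_i^\top\mb m_i=-\beta_i<0$, a contradiction.

For $d=K=2$, write $\mb w_k=(\cos\theta_k,\sin\theta_k)$ and $\mb h_i=(-\sin\psi_i,\cos\psi_i)$, so that $M_{ki}=\sin(\theta_k-\psi_i)$. Up to terms of order three in the angles, $M_{1i}-M_{2i}=\theta_1-\theta_2$, and balance gives $f=\log2+\tau^2(\theta_1-\theta_2)^2/8$. The point where all angles vanish is thus second-order critical. Its value $\log 2$ exceeds the minimum $\log(1+e^{-2\tau})$.
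\end{proof}

\end{document}
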